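\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\PiB}{\Pi_{\mathrm{B}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Near-Optimality for\\ Projected Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{wild2025}, which bounds the Kullback--Leibler divergence from the target of projected Langevin sampling (PLS) to the best $M$-dimensional variational approximation of a function space posterior. We write the best approximation as an exponential tilt of the PLS target by a bounded function. By Taylor's theorem, the divergence is then half a variance of that function, and the theorem follows. The proof needs no Gaussian conditioning formulae, no reduction to finite dimensions and no external comparison lemma. It also needs no convexity: the original bound holds for every Lipschitz negative log likelihood. Under convexity, the same argument improves the constant from $1/2$ to $1/8$. For fixed inputs, both constants are sharp.
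\end{abstract}

\section{Introduction}

Gaussian priors are a standard way to express uncertainty about an unknown function, but their posteriors are expensive to compute and rarely have a closed form. Sparse variational methods \citep{titsias2009} therefore let the data update only $M$ linear features of the function, and leave the rest to the prior. The best law for these features is known \citep{hensman2015}, although its density involves an expectation that is usually intractable. Projected Langevin sampling (PLS), due to \citet{wild2025}, avoids this expectation by evaluating the likelihood at a projection of the function.

The main theorem of \citet{wild2025} shows that little is lost in this way if the negative log likelihood is convex and Lipschitz. Its proof computes two potentials on $\R^M$, transfers the Kullback--Leibler (KL) divergence from function space to $\R^M$, orders the potentials by convexity, and applies a lemma of \citet{dalalyan2017}. Most of this can be avoided by taking all densities \emph{relative to the PLS target}. Our argument has three steps:
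\begin{itemize}
\item[1.] The error that projection causes in the negative log likelihood, averaged over the discarded components, is a bounded function $g$;
\item[2.] Reweighting the PLS target by $e^{-g}$ gives the optimal variational approximation;
\item[3.] The divergence between these two measures is half a variance of $g$, and hence at most $\frac12\sup g^2$.
\end{itemize}
Section~\ref{sec:setting} describes the setting and our contributions, and Section~\ref{sec:theory} states the results and relates them to earlier work. The complete proof of the theorem is in Appendix~\ref{ap:main}.

\section{Projected Approximations in Function Space}\label{sec:setting}

We work in the setting of \citet{wild2025}. It involves a Bayes posterior and two approximations to it, which we introduce in turn.

\subsection{Prior and Posterior}

Let $k$ be a measurable kernel on $\calX$ with separable reproducing kernel Hilbert space $H_k$, and let $\nu$ be a probability measure with $\int k(x,x)\,d\nu(x)<\infty$. The prior $\Pi$ is the law of a Gaussian random element $F\sim\calN(0,C)$ in $H_k$, where $Cf=\int k(\cdot,x)f(x)\,d\nu(x)$. By the reproducing property,
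\begin{equation}\label{eq:C}
\langle Cf,h\rangle=\int f(x)h(x)\,d\nu(x),\qquad f,h\in H_k.
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the non-zero eigenvalues of $C$, with orthonormal eigenfunctions $e_m\in H_k$. The Karhunen--Lo\`eve expansion \citep[Chapter 2]{daprato2014} states that $F=\sum_m F^me_m$ almost surely and in mean square, with independent coefficients $F^m=\langle F,e_m\rangle\sim\calN(0,\lambda_m)$.

Given observations $y_{1:N}$ at inputs $x_{1:N}\in\calX^N$, the negative log likelihood is taken to be $\ell(f)=\ell_N(f(x_{1:N}))$ for a function $\ell_N:\R^N\to\R$ that depends on the data. The Bayes posterior is $d\PiB\propto e^{-\ell}\,d\Pi$.

\subsection{The Variational Family and PLS}

Fix $M$, at most the rank of $C$. Let $\mathcal P_2(\R^M)$ be the probability measures on $\R^M$ with finite second moment, and define
\[
\Pi_\tau:=\int\mathbb P(F\in\cdot\mid F^{1:M}=u)\,d\tau(u),
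\qquad
\calQ_M:=\{\Pi_\tau:\tau\in\mathcal P_2(\R^M)\}.
\]
The \emph{optimal approximation} $\Pi_M^*$ is the minimiser of $\KL(Q,\PiB)$ over $Q\in\calQ_M$. The \emph{PLS target} is $\Pi_\infty:=\Pi_{\tau_\infty}$, where $\tau_\infty$ has Lebesgue density proportional to $e^{-V_\infty}$ and
\begin{equation}\label{eq:V}
V_\infty(u):=\ell\Big(\sum_{m\le M}u_me_m\Big)+\sum_{m\le M}\frac{u_m^2}{2\lambda_m}.
\end{equation}
PLS draws from $\tau_\infty$ by running the Langevin diffusion with potential $V_\infty$.\footnote{By \citet[Theorem 2.1]{roberts1996}, the Langevin diffusion for a positive density $\pi$ converges to $\pi$ in total variation if $\log\pi$ is $C^2$ and $u^\top\nabla\log\pi(u)\le a\|u\|^2+b$ for some constants $a,b$. This applies to \eqref{eq:V} when $\ell_N$ is Lipschitz and $C^2$. The near-optimality theorem assumes no smoothness, and its original proof, like ours, starts from the density of $\tau_\infty$.} As in \citet{wild2025}, the theory concerns $\Pi_\infty$ itself, and does not cover time discretisation or the estimation of the eigenpairs.

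\subsection{Contributions}

Our main contribution is the first item below. The other two are by-products.
\begin{itemize}
\item First, we give a \textbf{short, self-contained proof} of Theorem 2 of \citet{wild2025}. It includes the existence and identification of $\Pi^*_M$, which the original proof takes from a separate theorem.
\item Second, we \textbf{remove the convexity assumption} and find the \textbf{sharp constants} with and without it (Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}).
\item Third, we bound the \textbf{divergence to the Bayes posterior} itself (Corollary~\ref{cor:bayes}).
\end{itemize}

\section{Theoretical Analysis and Connections to Earlier Work}\label{sec:theory}

We first introduce the function $g$ on which the proof rests. We then state the theorem and two complements, and finally compare our argument with its predecessors.

\subsection{Assumptions and Notations}

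Our only assumption on the likelihood is that $\ell_N$ is $\kappa$-Lipschitz for the Euclidean norm on $\R^N$. Gaussian vectors have all exponential moments, so $\PiB$ and $\tau_\infty$ are well defined and $\tau_\infty\in\mathcal P_2(\R^M)$.

Write $Pf:=\sum_{m\le M}\langle f,e_m\rangle e_m$ for the projection, and $T:=F-PF=\sum_{m>M}F^me_m$ for the part of the prior that it discards. Let $\Sigma$ be the covariance matrix of $T(x_{1:N})$.\footnote{Since $PF$ and $T$ are independent, $\Sigma$ has entries $r(x_n,x_{n'})-\sum_{m\le M}\lambda_me_m(x_n)e_m(x_{n'})$, where $r$ is the covariance function of $F$. By \eqref{eq:C}, $r(x,x')=\int k(x,\xi)k(\xi,x')\,d\nu(\xi)$. Thus $\Sigma$ is the matrix $\Sigma(x_{1:N})$ of \citet{wild2025}.} For $f\in H_k$, the projection error and its average over $T$ are
\[
D(f):=\ell(f)-\ell(Pf),
\qquad
g(f):=\E\big[D(Pf+T)\big]=\E\big[\ell(Pf+T)-\ell(Pf)\big].
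\]

\subsection{The Optimal Approximation as a Tilt of PLS}

The two inequalities below are those of \citet[Theorem 2]{wild2025}, where $\ell_N$ is also required to be convex.

\begin{theorem}\label{thm:main}
Let $\ell_N$ be $\kappa$-Lipschitz. For all $x_1,\dots,x_N\in\calX$, the minimiser $\Pi_M^*$ exists, is unique, and is given by $d\Pi_M^*\propto e^{-g}\,d\Pi_\infty$. It satisfies
\begin{equation}\label{eq:fixed}
\KL(\Pi_\infty,\Pi_M^*)\le\frac{\kappa^2}{2}\tr\Sigma
=\frac{\kappa^2}{2}\sum_{m>M}\lambda_m\sum_{n=1}^Ne_m(x_n)^2 .
\end{equation}
For inputs drawn independently from $\nu$,
\begin{equation}\label{eq:random}
\E_{x_{1:N}}\big[\KL(\Pi_\infty,\Pi_M^*)\big]\le\frac{N\kappa^2}{2}\sum_{m>M}\lambda_m^2 .
\end{equation}
If $\ell_N$ is also convex, both upper bounds can be divided by four.
\end{theorem}

The proof is in Appendix~\ref{ap:main}. The idea is that $\PiB$ is $\Pi_\infty$ reweighted by $e^{-D}$, while $D$ and $g$ have the same integral under every member of $\calQ_M$. The best reweighting within $\calQ_M$ is therefore $e^{-g}$. Although $D$ may be unbounded, $g$ is bounded, and this alone controls the divergence.

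Dropping convexity brings in robust regression. A sum of $N$ pointwise losses, each $\kappa_0$-Lipschitz, is Lipschitz with $\kappa=\kappa_0\sqrt N$. The Student-$t$ loss with $d$ degrees of freedom and scale $\sigma$ is not convex, but has $\kappa_0=(d+1)/(2\sigma\sqrt d)$. Theorem~\ref{thm:main} thus covers this likelihood, which \citet{wild2025} use in their experiments.

\subsection{Sharp Constants and the Bayes Posterior}

The next two results are proved in Appendix~\ref{ap:further}, and play no part in the proof of Theorem~\ref{thm:main}. The first shows that convexity improves the worst case by exactly a factor of four.

\begin{proposition}\label{prop:sharp}
Over all models of Section~\ref{sec:setting} with $\kappa$-Lipschitz $\ell_N$ and $\kappa^2\tr\Sigma>0$, the supremum of $\KL(\Pi_\infty,\Pi_M^*)/(\kappa^2\tr\Sigma)$ is $1/2$. Over those with convex $\ell_N$, it is $1/8$.
\end{proposition}

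The second concerns the distance to $\PiB$. \citet{wild2025} control this distance only for Gaussian likelihoods, through the results of \citet{burt2019}. For Lipschitz losses, a bound follows from our proof and Gaussian concentration.

\begin{corollary}\label{cor:bayes}
If $\ell_N$ is $\kappa$-Lipschitz, then
\[
\KL(\Pi_M^*,\PiB)\le\frac{\kappa^2}{2}\|\Sigma\|_{\mathrm{op}}
\qquad\text{and}\qquad
\KL(\Pi_\infty,\PiB)\le\kappa^2\tr\Sigma .
\]
\end{corollary}

\subsection{Related Approaches}

The only earlier proof of \eqref{eq:fixed} and \eqref{eq:random} that we know of is that of \citet{wild2025}. We keep its Lipschitz estimate and its eigenfunction formula for the trace, and Table~\ref{tab:compare} shows what becomes of the other steps. Our $g$ is the difference of their two potentials. They apply Lemma 3 of \citet{dalalyan2017}, which gives the bound $\frac12\int g^2\,d\Pi_\infty$ provided that $g\ge0$, and they use convexity to secure this sign. That lemma is designed to allow unbounded differences. Here $g$ is bounded pointwise, so its sign does not matter.

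\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{34mm}p{68mm}p{43mm}}
\toprule
step & \citet{wild2025} & this paper\\
\midrule
identify $\Pi_M^*$ & cited decomposition of the KL divergence, Gaussian conditioning, cited Gibbs principle & $D-g$ has mean zero\\
conditional moments & computed in the eigenbasis & not needed\\
pass from $H_k$ to $\R^M$ & cited Radon--Nikodym formulae & not needed\\
order the potentials & convexity and Jensen's inequality & not needed\\
bound the divergence & cited lemma of Dalalyan & Taylor's theorem\\
$\int e_m^2\,d\nu=\lambda_m$ & isometry between $L^2(\nu)$ and $H_k$ & reproducing property\\
\bottomrule
\end{tabular}
\end{table}

The ingredients of our proof are classical, and our contribution is their combination. The form of the optimal approximation appears in \citet{hensman2015}. The Pythagorean identity \eqref{eq:pyth} behind it is, in finite dimensions, the case $\alpha=0$ of \citet[Theorem 2.1]{li2024}. Step 3 is the usual proof of the lemma of \citet{hoeffding1963}; see \citet[Lemma 2.2]{boucheron2013}. That lemma is used to compare Gibbs measures on finite sets by \citet[Lemma 1]{raginsky2016}; see also \citet[Lemma 3.1]{lin2026}. We prove what we need of these facts directly.

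Families like $\calQ_M$ also arise in dimension reduction for Bayesian inverse problems. Their distance to the posterior is bounded through functional inequalities by \citet{zahm2022} and \citet{cui2022}, and on function spaces by \citet{baptista2026}. The first bound of Corollary~\ref{cor:bayes} is a simple result of this kind.

\section{Conclusion}

The optimal $M$-dimensional approximation is a bounded exponential tilt of the PLS target, and near-optimality follows from this by a second-order Taylor expansion. The argument removes the convexity assumption and gives the sharp constants. It does not account for estimated eigenpairs or for the time that the sampler needs to reach its target, which may be long for non-convex losses.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\begin{proof}
Since $T$ is independent of $F^{1:M}$,
\begin{equation}\label{eq:product}
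\Pi_\tau\ \text{ is the law of }\ \sum_{m\le M}U_me_m+T,\quad\text{with $U\sim\tau$ independent of $T$.}
\end{equation}
Reweighting $\tau$ is therefore the same as reweighting $\Pi_\tau$ by a function of $Pf$. In particular, \eqref{eq:V} says that $d\Pi_\infty\propto e^{-\ell\circ P}\,d\Pi$, and so $d\PiB\propto e^{-D}\,d\Pi_\infty$.

\medskip\noindent\emph{Step 1: $g$ is bounded.} For every $f\in H_k$, the Lipschitz property and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bounded}
|g(f)|\le\E|D(Pf+T)|\le\kappa\,\E\|T(x_{1:N})\|\le\kappa\sqrt{\tr\Sigma}=:\delta .
\end{equation}
For $s\in\R$, define
\[
\psi(s):=\log\int e^{-sg}\,d\Pi_\infty,
\qquad
dQ_s:=e^{-sg-\psi(s)}\,d\Pi_\infty .
\]
Each $Q_s$ lies in $\calQ_M$, because $g$ is a bounded function of $Pf$.

\medskip\noindent\emph{Step 2: $Q_1$ is the optimum.} We have $\log(dQ_1/d\PiB)=D-g+c$ for a constant $c$. Under any $Q\in\calQ_M$, the function $D-g$ is integrable with mean zero, by \eqref{eq:product}, \eqref{eq:bounded} and Fubini's theorem. Hence
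\begin{equation}\label{eq:pyth}
\KL(Q,\PiB)=\KL(Q,Q_1)+\int(D-g+c)\,dQ=\KL(Q,Q_1)+c,
\end{equation}
where both sides may be infinite. So $\Pi_M^*=Q_1$ is the unique minimiser.

\medskip\noindent\emph{Step 3: the divergence is half a variance.} As $g$ is bounded, we may differentiate under the integral to get $\psi'(s)=-\int g\,dQ_s$ and $\psi''(s)=\Var_{Q_s}(g)$. Since $\psi(0)=0$, Taylor's theorem gives an $s\in(0,1)$ with
\begin{equation}\label{eq:taylor}
\KL(\Pi_\infty,Q_1)=\int\big(g+\psi(1)\big)\,d\Pi_\infty=\psi(1)-\psi'(0)=\tfrac12\Var_{Q_s}(g)\le\tfrac12\delta^2 .
\end{equation}
This is \eqref{eq:fixed}, because $\Var T(x_n)=\sum_{m>M}\lambda_me_m(x_n)^2$. Taking expectations term by term gives \eqref{eq:random}, because $\int e_m^2\,d\nu=\langle Ce_m,e_m\rangle=\lambda_m$ by \eqref{eq:C}.

\medskip
If $\ell_N$ is convex, then $g\ge0$ by Jensen's inequality, as $T$ is centred. Thus $|g-\delta/2|\le\delta/2$, and the variance in \eqref{eq:taylor} is at most $\delta^2/4$.
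\end{proof}

\section{Proofs of the Complementary Results}\label{ap:further}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds. For the lower bounds, take $N\ge2$, $\calX=\{1,\dots,N\}$, $\nu$ uniform, $x_n=n$ and $M=1$. Let $k$ be diagonal, with $k(1,1)=\sigma\sqrt N$ for some $\sigma>1$ and $k(n,n)=\sqrt N$ for $n\ge2$. By \eqref{eq:C}, $F(x_{1:N})=(\sigma Z,W)$ with independent $Z\sim\calN(0,1)$ and $W\sim\calN(0,I_{N-1})$. The eigenfunction $e_1$ is supported at the point $1$, so $T(x_{1:N})=(0,W)$ and $\tr\Sigma=N-1$. Put $b:=\E\|W\|$.

For $(a,w)\in\R\times\R^{N-1}$, define
\[
h_1(a,w):=\max\big\{-\|w\|,\,\min\{a,\|w\|\}\big\},
\qquad
h_2(a,w):=\max\{a,\|w\|\}.
\]
Both functions are $1$-Lipschitz, and $h_2$ is convex. Take $\ell_N=\kappa h_j$. This is a negative log likelihood: it arises from observing $y_{1:N}=0$ when the $y_n$ are independent centred Gaussians with variance $e^{2\ell(f)/N}/(2\pi)$. We have $g(f)=\kappa\gamma_j(f(1))$, where
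\[
\gamma_j(a):=\E\,h_j(a,W)-h_j(a,0)\in[-b,b].
\]

The density of $Q_s$ with respect to $\Pi$ is proportional to $\exp\{-\kappa h_j(a,0)-s\kappa\gamma_j(a)\}$ at $a=f(1)$. Since $h_j(a,0)\ge0$, this expression stays bounded and tends to one pointwise as $\kappa\to0$, however $s\in(0,1)$ depends on $\kappa$. The equalities in \eqref{eq:taylor} and dominated convergence give
\[
\lim_{\kappa\to0}\frac{\KL(\Pi_\infty,\Pi_M^*)}{\kappa^2\tr\Sigma}=\frac{\Var\gamma_j(\sigma Z)}{2(N-1)} .
\]
As $\sigma\to\infty$, we have $\gamma_1(\sigma Z)\to b\operatorname{sign}Z$ and $\gamma_2(\sigma Z)\to b\,\mathbf 1\{Z<0\}$ almost surely. The two variances therefore tend to $b^2$ and $b^2/4$. Finally, $b^2/(N-1)\to1$ as $N\to\infty$, by the law of large numbers, Fatou's lemma and the bound $b^2\le N-1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bayes}}

We use the Gaussian concentration inequality \citep[Theorem 5.5]{boucheron2013}: if $\xi\sim\calN(0,I_N)$ and $h:\R^N\to\R$ is $L$-Lipschitz, then $\E\,e^{h(\xi)-\E h(\xi)}\le e^{L^2/2}$.

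\begin{proof}
Taking $Q=\Pi_M^*$ in \eqref{eq:pyth} shows that $c=\KL(\Pi_M^*,\PiB)$. The density $d\PiB/d\Pi_M^*=e^{g-D-c}$ integrates to one, so \eqref{eq:product} gives
\[
e^c=\int\E\big[e^{g(f)-D(Pf+T)}\big]\,d\Pi_M^*(f).
\]
For fixed $f$, the exponent has the law of $h(\xi)-\E h(\xi)$ with $h(\xi):=-\ell_N\big((Pf)(x_{1:N})+\Sigma^{1/2}\xi\big)$. This function is $\kappa\|\Sigma\|_{\mathrm{op}}^{1/2}$-Lipschitz, so $c\le\kappa^2\|\Sigma\|_{\mathrm{op}}/2$. For the second bound, take $Q=\Pi_\infty$ in \eqref{eq:pyth}, and use \eqref{eq:fixed} together with $\|\Sigma\|_{\mathrm{op}}\le\tr\Sigma$.
\end{proof}

\end{document}
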